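# Adversarial vulnerability without a smooth generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fawzi, Fawzi and Fawzi bound the robustness of every classifier by the sum of two terms: the smoothness of a generative model, and its Wasserstein distance to the data. We ask how good this bound becomes when the generator is chosen optimally. We construct a distribution on $\mathbb R^m$ that satisfies the Gaussian isoperimetric inequality, so that every balanced classifier has average robustness $O(1)$. Yet the bound is at least $\sqrt m/\mathrm{polylog}\,m$ for every generator, of any latent dimension. A constant generator gives $\sqrt m$, so this gap is the largest possible up to logarithmic factors. The obstruction is local: at all but a vanishing fraction of latent points, a generator of this distribution is either inaccurate or unstable. This remains true for mixtures of exponentially many generators. In particular, Gaussian isoperimetry does not imply approximation by Lipschitz images of a Gaussian with any polynomial trade-off between smoothness and accuracy.

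## 1 Introduction

Suppose that data are produced by applying a smooth map $g$ to a Gaussian vector. Fawzi, Fawzi and Fawzi [1] showed that every classifier with reasonably balanced classes then has small adversarial perturbations. Their result also covers approximate models. If $g$ is $L$-Lipschitz and its output law is within Wasserstein distance $\delta$ of the data, the average robustness is $O(L+\delta)$. Every generative model thus provides a certificate of vulnerability.

In the experiments of [1], the certified bound in image space exceeds the measured robustness by at least an order of magnitude. Its authors point to the smoothness assumption as a likely source of slack, and hope that better classifiers and better bounds will eventually meet. There are several natural ways to tighten the certificate. One can train a better generator, enlarge its latent space, measure smoothness only at typical points, or use a separate generator for each class.

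We show that, in the worst case, these improvements gain only a polylogarithmic factor over a trivial certificate. Our contributions are the following.

- We construct a distribution $\mu$ on $\mathbb R^m$ for which the vulnerability bounds of [1] hold as if $L=1$ and $\delta=0$. Nevertheless, every generator has $L+\delta\ge\sqrt m/\mathrm{polylog}\,m$. This is optimal up to the polylogarithmic factor.
- We prove this in a local form that assumes no regularity. For any accurate generator of $\mu$, a $1-o(1)$ fraction of latent vectors admit a perturbation of norm $o(1)$ that moves the image by $\sqrt m/\mathrm{polylog}\,m$. This covers the probabilistic modulus of continuity used in the experiments of [1].
- The result holds for conditional models with $e^{\Omega(m)}$ components. The lower bound also holds when smoothness is measured by the average operator norm of the Jacobian.

The only property of the Gaussian used in the bounds of [1] is its isoperimetric inequality. Our example satisfies that inequality for all sets and all radii. The loss therefore comes entirely from passing through a generator.

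## 2 Related work

Vulnerability can be deduced directly from concentration of the data distribution [2, 3], with the model of [1] as a special case. The generative approach has the advantage that its parameters can be estimated. It was extended to conditional, locally Lipschitz generators in [4]. Our result measures how much it can lose.

The closest results are lower bounds on the Lipschitz constant, gradients or error of push-forward models [5, 6, 7, 8]. They exploit separated modes or large moments of the target. In other words, they find an isoperimetric or Poincaré-type inequality that the target violates. Such arguments give no growing lower bound for a target that satisfies Gaussian isoperimetry.

In probability, Lipschitz transport from the Gaussian is a standard way to prove Gaussian isoperimetry [9, 10, 11]. Mikulincer and Shenfeld [11] allow an infinite-dimensional latent space. They also show that compactly supported isotropic log-concave measures have generators whose Jacobian has polylogarithmic operator norm on average. Dudarov and Mikulincer [12] give obstructions to Lipschitz transport between weighted Hessian manifolds. Our target is Euclidean, and we allow approximation and any latent dimension. We know of no published separation between isoperimetry and smooth generation in this setting.

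The proof adapts several known ideas. We obtain approximate tensorization of entropy (see [13]) by passing to an extremizer, in the spirit of Rothaus [14]. The step from a log-Sobolev inequality to isoperimetry follows Ledoux's use of gradient bounds [15]. Our graph is a random Cayley graph [16], and we reveal the latent vector gradually, as in stochastic localization [17]. Finally, we show that a stable map would create a pattern absent from a random solution set, which is the strategy of overlap-gap arguments [18, 19]. There, stability is with respect to the random instance. Here the generator may depend on the instance arbitrarily.

## 3 Definitions and notations

Norms of vectors are Euclidean and logarithms are natural. We write $\nu_d=\mathcal N(0,I_d)$, $\Phi$ for the standard normal cdf, and $W_1$ for the 1-Wasserstein distance. For a set $A$, let $A_\eta=\{x:\operatorname{dist}(x,A)\le\eta\}$.

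The robustness of a classifier $f$ at $x$ is
$$r(x)=\inf\{\|x'-x\|:f(x')\ne f(x)\}.$$
Our distribution has full support, so the in-distribution and unconstrained robustness of [1] coincide.

A distribution $\mu$ satisfies **Gaussian isoperimetry with constant $L$**, written $\mathrm{ISO}(L)$, if
$$\mu(A_\eta)\ge\Phi\big(\Phi^{-1}(\mu(A))+\eta/L\big)\qquad\text{for all Borel }A\text{ and all }\eta>0.$$
Every $L$-Lipschitz image of $\nu_d$ satisfies $\mathrm{ISO}(L)$. If $\mu$ satisfies $\mathrm{ISO}(1)$, the proofs of the vulnerability and transferability bounds of [1] apply with $(\mathbb R^m,\mu)$ itself as the latent space. For example, every binary classifier with classes of measure $1/2$ satisfies
$$\mu(r>\eta)\le2\Phi(-\eta),\qquad\mathbb E_\mu r\le\sqrt{2/\pi}.\tag{1}$$

A **generator** is any Borel map $g:\mathbb R^d\to\mathbb R^m$. Its local oscillation is
$$\operatorname{osc}_tg(z)=\sup_{\|z'-z\|<t}\|g(z')-g(z)\|.$$
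Two notions of smoothness are used in [1].

- **Modulus of continuity.** This is an increasing function $\omega$ with $\|g(z)-g(z')\|\le\omega(\|z-z'\|)$ for all $z,z'$.
- **Probabilistic modulus.** $\omega_\kappa(t)$ is the infimum of those $a$ for which $\sup_{\|z'-Z\|\le t}\|g(z')-g(Z)\|\ge a$ has probability at most $\kappa$, where $Z\sim\nu_d$.

For concave $\omega$ and two classes that are equiprobable under the generated law, Theorem 4 of [1] reads
$$\mathbb E_\mu r\le\omega\big(\sqrt{2/\pi}\big)+W_1(g_*\nu_d,\mu).\tag{2}$$

A **conditional model with $M$ components** consists of generators $g_1,\dots,g_M$ and a random index $T\in[M]$ independent of $Z\sim\nu_d$. Its output is $g_T(Z)$.

## 4 Analysis of the limits of generator-based bounds

### 4.1 A vulnerable distribution with no stable generator

Throughout, set
$$R=\frac{\sqrt m}{(\log m)^{200}}.$$

**Theorem 1.** *For every sufficiently large $m$ there is a distribution $\mu$ on $\mathbb R^m$, with a smooth positive density, that has the following two properties.*

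1. *$\mu$ satisfies $\mathrm{ISO}(1)$.*
2. *For every latent dimension $d$, every conditional model with at most $e^{m/200}$ components, and every coupling of $(T,Z)$ with $Y\sim\mu$,*
$$\mathbb P\Big(\|g_T(Z)-Y\|\le R\ \text{ and }\ \operatorname{osc}_{1/\log m}g_T(Z)\le R\Big)\le\frac1{\log m}.$$

All proofs are in the appendix.

**Remark 1. Interpretation.** Under $\mathrm{ISO}(1)$ each coordinate has variance at most $1$, so $\mathbb E\|Y-\mathbb EY\|^2\le m$. Thus $R$ is within a polylogarithmic factor of the typical distance between two unrelated images. An accurate generator has adversarial examples of its own at almost all latent points: a vanishing latent perturbation moves its output by $R$.

**Remark 2. Partial coverage.** Because the coupling is arbitrary, a model cannot avoid the conclusion by fitting only part of the data. It cannot be both stable and accurate on even one percent of the mass.

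**Remark 3. Number of components.** The ball of radius $2\sqrt m$ about $\mathbb EY$ has mass at least $3/4$. It has an $R$-net of size $e^{O(m\log\log m)}$, and the corresponding constant generators are perfectly stable. The bound on $\log M$ is therefore optimal up to a factor $O(\log\log m)$.

**Remark 4. Other latent distributions.** By composition, the theorem applies to any latent law that is a 1-Lipschitz image of a Gaussian. This includes the uniform law on $[-1,1]^d$.

### 4.2 Consequences for the robustness bounds

**Corollary 1.** *Let $\mu$ be the distribution of Theorem 1. Let $g$ be any generator, let $\delta=W_1(g_*\nu_d,\mu)$, and let $t\ge1/\log m$. Then every modulus of continuity $\omega$ of $g$, and its probabilistic modulus, satisfy*
$$\omega(t)+\delta\ge\Big(1-\frac1{\log m}\Big)R,\qquad\omega_\kappa(t)+\delta\ge\Big(1-\kappa-\frac1{\log m}\Big)R.$$
*In particular, the right side of (2) is at least $R/2$ for every generator, although every balanced binary classifier has $\mathbb E_\mu r<1$.*

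**Remark 5. How large can the gap be?** For any distribution satisfying $\mathrm{ISO}(1)$, the constant generator $g\equiv\mathbb EY$ has zero oscillation and $\delta\le\sqrt m$. The worst case of the optimized bound (2), over all such distributions, is therefore $m^{1/2-o(1)}$. For $K$ equiprobable classes, the argument of $\omega$ in [1, Theorem 4] has order $1/\sqrt{\log K}$. So the same conclusion holds for all $2\le K\le m$.

**Remark 6. Smoothness against accuracy.** Put $\varepsilon=\frac12(\log m)^{-200}$. By Corollary 1, an $L$-Lipschitz generator with $\delta\le\varepsilon\sqrt m$ must have
$$L\ge R\ge\exp\big(c\,\varepsilon^{-1/200}\big).$$
Thus no polynomial in $1/\varepsilon$ and $\log m$ bounds the Lipschitz constant needed to approximate $\mathrm{ISO}(1)$ distributions within $\varepsilon\sqrt m$.

### 4.3 Smoothness on average

A map can have large oscillation near every point while its derivative is small on average. The same distribution rules out such generators too.

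**Theorem 2.** *The distribution of Theorem 1 also has the following property. Suppose that a conditional model has at most $e^{m/200}$ components, each locally Lipschitz, and that $\mathbb E\|\nabla g_T(Z)\|_{\mathrm{op}}\le R$. Then every coupling with $Y\sim\mu$ satisfies*
$$\mathbb P\big(\|g_T(Z)-Y\|\le R\big)\le\frac1{\log m}.$$

Hence log-concavity cannot be replaced by Gaussian isoperimetry in the polylogarithmic average bound of [11].

### 4.4 Overview of the construction

We divide the coordinates into blocks, one for each vertex of an expander. Each block encodes a label from a large alphabet, and a random constraint ties together the two labels on each edge.

The constraints are loose enough that a label can take many values when all the others are fixed. This yields a distribution with good isoperimetry. They are also sparse. If each vertex is given a list of $n$ labels, an average edge has only $O(n)$ compatible pairs out of $n^2$.

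Now reveal the latent vector of a stable generator gradually. Many labels start out very uncertain and end up nearly determined. By hypercontractivity, they must pass through a stage at which their conditional probability lies between $p^{3/2}$ and $p$, for a suitable small $p$.

At that stage, draw two independent completions of the latent vector. Sparsity forces them to agree at both ends of roughly a $p^{3/2}$ fraction of the edges. Stability and expansion allow only an $O(p^2)$ fraction. This is the contradiction.

## 5 Discussion

A smooth generator is sufficient for universal vulnerability, but it is far from necessary. A large value of the bound of [1] is therefore not, by itself, evidence that robust classifiers exist, even after optimizing over all generators. Likewise, showing that a distribution has no smooth generative model does not show that its classes can be separated.

Our construction is asymptotic and non-explicit, and we have not optimized the exponent $200$. It makes no claim about natural images. It would be useful to identify structural conditions, such as spatial locality of the dependencies, under which generator-based bounds are tight.

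## A Proofs

The letters $c,C$ denote positive absolute constants, and $m$ is always sufficiently large. We write $H$ for Shannon entropy and $\operatorname{Ent}F=\mathbb EF\log F-\mathbb EF\log\mathbb EF$.

### A.1 Useful results

We use four classical facts. See [20] for (F1), (F2) and (F4), and [21] for (F3).

**(F1) Gaussian isoperimetry (Borell, Sudakov–Tsirelson).** The measure $\nu_d$ satisfies $\mathrm{ISO}(1)$. In particular, if $Z\sim\mathcal N(z_0,sI)$ and $\mathbb P(Z\in A)\ge1/2$, then $\mathbb P(\operatorname{dist}(Z,A)\ge t)\le e^{-t^2/(2s)}$.

**(F2) Hypercontractivity (Nelson).** Let $Z=Z_1+Z_2$, where $Z_1,Z_2$ are independent Gaussians with covariances $(s-s')I$ and $s'I$. Then
$$\mathbb E\big[\mathbb P(Z\in A\mid Z_1)^2\big]\le\mathbb P(Z\in A)^{1+s'/(2s-s')}.$$

**(F3) The Maurey–Pisier inequality.** If $h$ is a locally Lipschitz map between Euclidean spaces and $Z,Z'$ are independent with law $\mathcal N(z_0,sI)$, then
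$$\mathbb E\|h(Z)-h(Z')\|\le\tfrac\pi2\sqrt s\;\mathbb E\|\nabla h(Z)\|_{\mathrm{HS}}.$$

**(F4) Entropy.** On a product space, $\operatorname{Ent}F$ is at most the sum of the expected entropies in the separate factors. The quantity $\mathbb E\operatorname{Ent}(F\mid\mathcal A)$ decreases as the $\sigma$-algebra $\mathcal A$ grows. For $D>0$,
$$\operatorname{Ent}F\le\mathbb E[F\log(F/D)-F+D].$$
For any constant $a$, Rothaus's lemma states that $\operatorname{Ent}((h+a)^2)\le\operatorname{Ent}(h^2)+2\mathbb Eh^2$.

The next lemma upgrades a log-Sobolev inequality to isoperimetry by adding noise.

**Lemma 1.** *Suppose that $\operatorname{Ent}(f(X)^2)\le2L^2\,\mathbb E\|\nabla f(X)\|^2$ for all smooth, bounded, Lipschitz $f$. Let $0<\sigma\le L$, and let $G\sim\nu_m$ be independent of $X$. Then the law of $X+\sigma G$ satisfies $\mathrm{ISO}(CL^3/\sigma^2)$.*

*Proof.* Let $\Gamma=L/\sigma\ge1$ and $\mathcal I=\Phi'\circ\Phi^{-1}$. Recall that $\mathcal I(t)=\mathcal I(1-t)$, and that $\mathcal I(t)$ is comparable to $t\sqrt{\log(e/t)}$ on $(0,1/2]$. Hence, on all of $(0,1)$,
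$$\mathcal I(t)\le Ct\sqrt{\log(e/t)},\qquad t\log(1/t)\le C\,\mathcal I(t)\sqrt{\log(e/t)}.$$

We first show that every smooth $f:\mathbb R^m\to(0,1)$ with $\|\nabla f\|\le\mathcal I(f)/\sigma$ satisfies
$$\mathbb E\,\mathcal I(f(X))\ge c\,\Gamma^{-3}\,\mathcal I(\mathbb Ef(X)).\tag{3}$$
Replacing $f$ by $1-f$ if necessary, assume that $a=\mathbb Ef\le1/2$. The hypothesis, applied to $\sqrt f$, gives
$$a\log\frac1a=\operatorname{Ent}f+\mathbb Ef\log\frac1f\le\frac{\Gamma^2}2\,\mathbb E\frac{\mathcal I(f)^2}f+\mathbb Ef\log\frac1f\le C\Gamma^2\,\mathbb E\Big[\mathcal I(f)\sqrt{\log(e/f)}\Big].$$
Let $\zeta=(c_1a/\Gamma^2)^2$, with $c_1$ a small absolute constant. The event $\{f<\zeta\}$ contributes at most $C\Gamma^2\sqrt\zeta\le\frac12a\log(1/a)$ to the right side. On its complement, $\sqrt{\log(e/f)}\le C\Gamma\sqrt{\log(e/a)}$. Rearranging proves (3).

Now let $0<\mathbb P(X+\sigma G\in A)<1$, and put $f_0(x)=\mathbb P(x+\sigma G\in A)$. For a unit vector $w$,
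$$\sigma\,\partial_wf_0(x)=\mathbb E[\mathbf 1_A(x+\sigma G)\langle G,w\rangle]\le\mathcal I(f_0(x)),$$
because a half-space maximizes this expectation among sets of given measure. So $\Phi^{-1}\circ f_0$ is $1/\sigma$-Lipschitz, and (3) applies to each $f_t=\Phi(\Phi^{-1}(f_0)+t)$.

The function $a(t)=\mathbb Ef_t(X)$ has derivative $\mathbb E\,\mathcal I(f_t(X))$. Therefore $(\Phi^{-1}\circ a)'\ge c\Gamma^{-3}$. Applying (F1) conditionally on $X$ gives
$$\mathbb P(X+\sigma G\in A_\eta)\ge a(\eta/\sigma)\ge\Phi\big(\Phi^{-1}(a(0))+c\Gamma^{-3}\eta/\sigma\big).\qquad\square$$

### A.2 Construction of the distribution

Let $\ell=\lceil\log m\rceil$, and set
$$p=\ell^{-20},\quad n=\ell^{30},\quad\Delta=8\ell^{41},\quad b=n^2,\quad q=b^{8\Delta},\quad k=\lceil17\log q\rceil,\quad N=\lfloor m/k\rfloor,$$
$$\tau=\ell^{-3},\qquad\sigma=\ell^{-26},\qquad\alpha=\sqrt N\,\ell^{-14}.$$
There will be $N$ blocks of dimension $k$, each carrying a label in $[q]$. Since $\log q=3840\,\ell^{41}\log\ell$, we have
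$$\ell^{41}\le\log q\le\ell^{42}/18,\qquad N\log q\ge m/18,\qquad N\ge m\,\ell^{-42}.\tag{4}$$

**Lemma 2.** *The following objects exist.*

*(a) A directed multigraph on $N$ vertices, possibly with loops, whose in-degrees and out-degrees all equal $\Delta$. For every vertex set of density $\beta$, the fraction of edges with both ends in the set is within $p\beta$ of $\beta^2$.*

*(b) Functions $h_e:[q]^2\to[b]$, one for each edge, with the following property. For all values $\chi_e\in[b]$ and all lists $\Lambda_v\subset[q]$ of size at most $n$, there are at most $20N\Delta n$ triples $(e,a,a')$ such that*
$$e=(u,v),\qquad a\in\Lambda_u,\qquad a'\in\Lambda_v,\qquad h_e(a,a')=\chi_e.\tag{5}$$

*(c) Unit vectors $\theta_1,\dots,\theta_q\in\mathbb R^k$ with $\langle\theta_a,\theta_{a'}\rangle\le1/2$ for $a\ne a'$.*

*Proof.* (a) Choose independent uniform shifts $d_1,\dots,d_\Delta\in\mathbb Z_N$, and take the edges $(v,v+d_i)$. The normalized adjacency operator is diagonal in the Fourier basis. Each nontrivial eigenvalue is an average of $\Delta$ independent, centered complex numbers of modulus one. By Hoeffding's inequality, all these eigenvalues have modulus at most $p$, except with probability at most $4Ne^{-\Delta p^2/4}=4Ne^{-2\ell}<1$. Parseval's identity gives the claim.

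(b) Choose all values $h_e(a,a')$ independently and uniformly. It suffices to consider lists of size exactly $n$. For fixed lists and fixed $\chi$, the number of triples is binomial with parameters $N\Delta n^2$ and $1/b$. It reaches $t=20N\Delta n$ with probability at most
$$\Big(\frac{eN\Delta n^2}{bt}\Big)^t\le(n/b)^t=b^{-10N\Delta n}.$$
There are at most $q^{Nn}b^{N\Delta}\le b^{9N\Delta n}$ choices of the lists and of $\chi$. A union bound finishes the proof.

(c) Choose the vectors independently and uniformly from $\{\pm k^{-1/2}\}^k$. The failure probability is at most $q^2e^{-k/8}<1$. $\square$

Fix these objects. For $\chi=(\chi_e)$, let
$$\Omega_\chi=\{\lambda\in[q]^N:h_e(\lambda_u,\lambda_v)=\chi_e\text{ for every edge }e=(u,v)\}.$$
We write $\lambda_{-v}$ for the labels at all vertices other than $v$.

**Lemma 3.** *There exist $\chi$ and a probability measure $\rho$ on $\Omega_\chi$ such that:*

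*(a) $\operatorname{Ent}_\rho F\le8\sum_v\mathbb E_\rho\operatorname{Ent}_\rho(F\mid\lambda_{-v})$ for every $F\ge0$;*

*(b) every probability measure $\rho'\le\ell\rho$ has $H(\rho')\ge\frac23N\log q$.*

*Proof.* For a law $\rho'$ on $[q]^N$, define
$$\Psi(\rho')=8\sum_vH_{\rho'}(\lambda_v\mid\lambda_{-v})-H(\rho').$$
The chain rule gives $\sum_vH_{\rho'}(\lambda_v\mid\lambda_{-v})\le H(\rho')$, so $\Psi(\rho')\le7H(\rho')$.

First let $\lambda$ be uniform on $[q]^N$, and let $\chi(\lambda)=(h_e(\lambda_u,\lambda_v))_e$. At most $2\Delta$ entries of $\chi(\lambda)$ depend on a given label. Hence
$$H(\lambda_v\mid\lambda_{-v},\chi(\lambda))\ge\log q-2\Delta\log b=\tfrac34\log q.$$
Sum over $v$ and average over the value of $\chi(\lambda)$. This gives a $\chi$ for which the uniform law on $\Omega_\chi$ has $\Psi\ge6N\log q-N\log q$. Let $\rho$ maximize the continuous function $\Psi$ over all laws on $\Omega_\chi$. Then $\Psi(\rho)\ge5N\log q$.

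For $\rho'$ supported in the support of $\rho$, let $\mathrm{KL}$ be its relative entropy with respect to $\rho$. Let $\mathrm{KL}_v$ be the conditional relative entropy of $\lambda_v$ given $\lambda_{-v}$, averaged under $\rho'$. By the chain rule, $0\le\mathrm{KL}_v\le\mathrm{KL}$. Expanding the entropies gives
$$\Psi(\rho')=\mathbb E_{\rho'}w+\mathrm{KL}-8\sum_v\mathrm{KL}_v,\qquad w(\lambda)=\log\rho(\lambda)-8\sum_v\log\rho(\lambda_v\mid\lambda_{-v}).$$
The relative entropies are $O(\|\rho'-\rho\|^2)$ as $\rho'\to\rho$. Maximality therefore forces $w$ to be constant on the support of $\rho$. Consequently,
$$\Psi(\rho')=\Psi(\rho)+\mathrm{KL}-8\sum_v\mathrm{KL}_v.\tag{6}$$

Using maximality again, $\mathrm{KL}\le8\sum_v\mathrm{KL}_v$. For $\rho'$ proportional to $F\rho$, this is (a).

If $\rho'\le\ell\rho$, then $\mathrm{KL}\le\log\ell$. So (6) gives $7H(\rho')\ge5N\log q-8N\log\ell$, which implies (b). $\square$

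We now define the data distribution. Draw $\lambda\sim\rho$. Independently at each vertex $v$, do the following.

- With probability $1-\tau$, set $\tilde\lambda_v=\lambda_v$. Otherwise draw $\tilde\lambda_v$ uniformly from $[q]$.
- Draw $t_v$ uniformly from $[0,1]$, and set $X_v=t_v\theta_{\tilde\lambda_v}\in\mathbb R^k$.

Let $X\in\mathbb R^m$ consist of the blocks $X_v$, followed by $m-Nk$ zeros. With an independent $G\sim\nu_m$, put
$$Y_0=X+\sigma G,\qquad\mu=\text{law of }\ell^{-116}Y_0.$$
The measure $\mu$ has a smooth positive density.

**Lemma 4.** *The measure $\mu$ satisfies $\mathrm{ISO}(1)$.*

*Proof.* Let $U_v$ collect the auxiliary randomness at $v$: the coin, the fresh label and $t_v$. Then $X_v$ is a function of $(\lambda_v,U_v)$, and $\lambda,U_1,\dots,U_N$ are independent. For $F=f(X)^2$, (F4) and Lemma 3(a) give
$$\begin{aligned}\operatorname{Ent}F&\le8\sum_v\mathbb E\operatorname{Ent}(F\mid\lambda_{-v},U)+\sum_v\mathbb E\operatorname{Ent}(F\mid\lambda,U_{-v})\\&\le9\sum_v\mathbb E\operatorname{Ent}(F\mid\lambda_{-v},U_{-v}).\end{aligned}$$

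Condition on $(\lambda_{-v},U_{-v})$, and regard $f$ as a function of block $v$ alone. That block equals $t\theta_a$, where $t$ is uniform and independent of $a$, and each label has probability at least $\tau/q$. Put $h=f-f(0)$ and $D=\mathbb E\|\nabla_vf\|^2$. By Cauchy–Schwarz,
$$h(t\theta_a)^2\le\int_0^1\|\nabla_vf(t'\theta_a)\|^2\,dt'.$$
Thus $\mathbb Eh^2\le D$ and $h^2\le qD/\tau$. By (F4), the conditional entropy of $f^2$ is at most $(3+\log(q/\tau))D$. Summing over $v$ and using (4),
$$\operatorname{Ent}(f(X)^2)\le9\big(3+\log(q/\tau)\big)\,\mathbb E\|\nabla f(X)\|^2\le2\ell^{42}\,\mathbb E\|\nabla f(X)\|^2.$$
Lemma 1, with $L=\ell^{21}$, shows that $Y_0$ satisfies $\mathrm{ISO}(C\ell^{115})$. Rescaling proves the claim. $\square$

### A.3 The main estimate

We work at the scale of $Y_0$. Fix a conditional model with $M\le e^{m/200}$ components, and a coupling of $(T,Z)$ with $Y_0$. Extend the probability space by sampling $(\lambda,U,G)$ from its conditional law given $Y_0$.

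Write $Z=B_1$, where $B$ is a Brownian motion whose bridge $(B_t-tB_1)_{t\le1}$ is independent of all the preceding variables. Then $B$ is independent of $T$. For $0\le j\le J=20\ell$, put
$$s_j=\ell^{-4}(8/9)^j,\qquad\mathcal F_j=\sigma\big(T,(B_t)_{t\le1-s_j}\big).$$
Note that $s_J\le m^{-2}$.

A *twin at level $j$* is $Z'=B_{1-s_j}+\sqrt{s_j}\,G'$, where $G'\sim\nu_d$ is fresh. Given $\mathcal F_j$, the vectors $Z,Z'$ are independent with law $\mathcal N(B_{1-s_j},s_jI)$. Write $\xi=g_T(Z)$ and $\xi'=g_T(Z')$.

For a Borel set $\mathcal S\subset[M]\times\mathbb R^d$, let $S$ and $S'$ be the events $(T,Z)\in\mathcal S$ and $(T,Z')\in\mathcal S$. We say that the model is *tame on $\mathcal S$* if the following two conditions hold.

**(T1)** At any level $j$, let $D\subset\mathbb R^{2m}$ be chosen $\mathcal F_j$-measurably from a finite family of Borel sets, with $\mathbb P((\xi,\xi')\in D\mid\mathcal F_j)\ge1/2$. Then
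$$\mathbb P\big(S\cap S',\ \operatorname{dist}((\xi,\xi'),D)>2\alpha\big)\le p^2.$$

**(T2)** At level $J$, $\ \mathbb P\big(S\cap S',\ \|\xi-\xi'\|>4\alpha\big)\le p^2$.

**Proposition 1.** *If the model is tame on $\mathcal S$, then the event $E=S\cap\{\|\xi-Y_0\|\le\alpha\}$ has probability less than $1/\ell$.*

*Proof.* Suppose that $\mathbb P(E)\ge1/\ell$. In probabilities involving an unspecified vertex $v$, that vertex is uniform and independent of everything else.

**Step 1. Decoding the labels.** For $w\in\mathbb R^k$, let $\operatorname{Lab}(w)$ be the smallest $a$ that maximizes $\langle w,\theta_a\rangle$. Call $w$ *clear* if $\operatorname{Lab}$ is constant on the closed ball of radius $\tau/10$ about $w$.

Two vectors at distance at most $4\alpha$ differ by more than $\tau/10$ in at most $1600\alpha^2/\tau^2\le pN$ blocks. Hence, for $x,x'\in\mathbb R^m$,
$$\|x-x'\|\le4\alpha\quad\Longrightarrow\quad\#\{v:x_v\text{ is clear and }\operatorname{Lab}(x'_v)\ne\operatorname{Lab}(x_v)\}\le pN.\tag{7}$$

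Put $\hat\lambda_v=\operatorname{Lab}(\xi_v)$. Call $v$ *sound* if $\xi_v$ is clear and $\hat\lambda_v=\lambda_v$.

Suppose that $t\ge\tau$ and $\|w-t\theta_a\|\le\tau/5$. Then $\langle w,\theta_a\rangle\ge4t/5$, whereas $\langle w,\theta_{a'}\rangle\le7t/10$ for $a'\ne a$. So $v$ is sound whenever $t_v\ge\tau$, $\tilde\lambda_v=\lambda_v$ and $\|\xi_v-X_v\|\le\tau/10$.

On $E$ we have $\|\xi-X\|^2\le2\alpha^2+2\sigma^2\|G\|^2$. Markov's inequality and (4) give
$$\mathbb P(E,\ v\text{ not sound})\le2\tau+\frac{200(\alpha^2+\sigma^2m)}{N\tau^2}\le3\tau.\tag{8}$$

**Step 2. Many labels are initially uncertain.** Define
$$\pi_*^v(a)=\mathbb P(\hat\lambda_v=a\mid T),\qquad\pi_j^v(a)=\mathbb P(\hat\lambda_v=a\mid\mathcal F_j).$$
The list $\{a:\pi_*^v(a)\ge q^{-1/10}\}$ is determined by $T$ and has at most $q^{1/10}$ elements. Let $\gamma$ be the probability, given $E$, that $\lambda_v$ lies outside this list.

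The law of $\lambda$ given $E$ is at most $\ell\rho$, so Lemma 3(b) bounds its entropy from below. For an upper bound, describe $\lambda$ by giving $T$ and then, for each vertex, whether its label is in the list and which label it is. This yields
$$\tfrac23N\log q\le\log M+N\big(\log2+\tfrac1{10}\log q+\gamma\log q\big).$$
By (4), $\log M\le0.09N\log q$. Thus $\gamma\ge0.45$, and (8) gives
$$\mathbb P\big(E,\ \pi_*^v(\hat\lambda_v)<q^{-1/10}\big)\ge0.4/\ell.\tag{9}$$

**Step 3. Few labels remain uncertain at level $J$.** Let $\zeta=\mathbb P(S\mid\mathcal F_J)$, and let
$$Q=S\cap\{\zeta\ge\ell^{-2},\ \xi_v\text{ clear},\ \pi_J^v(\hat\lambda_v)\le p\}.$$
Take a twin at level $J$. By conditional independence, $\mathbb P(Q\cap S')\ge\ell^{-2}\,\mathbb P(Q)$. We split $Q\cap S'$ into three cases.

- The twins have the same label at $v$. This has probability at most $p$, since $\pi_J^v(\hat\lambda_v)\le p$ on $Q$.
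- $\|\xi-\xi'\|>4\alpha$. This has probability at most $p^2$, by (T2).
- The labels differ and $\|\xi-\xi'\|\le4\alpha$. This has probability at most $p$, by (7).

Hence $\mathbb P(Q)\le3p\ell^2$. Also $\mathbb P(S,\ \zeta<\ell^{-2})\le\ell^{-2}$. Together with (8), this gives
$$\mathbb P\big(E,\ \pi_J^v(\hat\lambda_v)\le p\big)\le\ell^{-2}+3\tau+3p\ell^2=o(1/\ell).\tag{10}$$

**Step 4. Labels pass through an intermediate stage.** Consider two successive stages, with conditional label laws $\pi,\pi'$ and remaining latent variances $s>s'$. For thresholds $z,z'>0$, a conditional application of (F2) gives
$$\begin{aligned}\mathbb P\big(\pi(\hat\lambda_v)<z,\ \pi'(\hat\lambda_v)\ge z'\big)&=\mathbb E\sum_{a:\pi(a)<z}\pi'(a)\mathbf 1\{\pi'(a)\ge z'\}\\&\le\frac1{z'}\,\mathbb E\sum_{a:\pi(a)<z}\pi'(a)^2\le\frac{z^{s'/(2s-s')}}{z'}.\end{aligned}$$
Taking $(s,s')=(1,\ell^{-4})$, and then $(s,s')=(s_j,s_{j+1})$, we obtain
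$$\mathbb P\big(\pi_*^v(\hat\lambda_v)<q^{-1/10},\ \pi_0^v(\hat\lambda_v)\ge1/n\big)\le ne^{-\ell^{37}/20},$$
$$\mathbb P\big(\pi_j^v(\hat\lambda_v)<1/n,\ \pi_{j+1}^v(\hat\lambda_v)\ge p\big)\le n^{-4/5}/p=\ell^{-4}.$$
These $J+1$ exceptional events have total probability $o(1/\ell)$.

Remove them, and the event in (10), from the event in (9). What remains has probability at least $0.3/\ell$. There, the sequence $\pi_j^v(\hat\lambda_v)$ starts below $1/n$, ends above $p$, and never jumps over $[1/n,p]$. It therefore visits this interval at some $j\in\{1,\dots,J\}$.

By averaging over $j$ and using (8), there is a deterministic level $j$ at which the lists
$$\Lambda_v=\{a:1/n\le\pi_j^v(a)\le p\}$$
satisfy
$$\mathbb P(E,\ v\text{ sound},\ \hat\lambda_v\in\Lambda_v)\ge\frac{0.3}{20\ell^2}-3\tau\ge\frac1{100\ell^2}.\tag{11}$$
Fix this level, and take a twin at it. The lists are $\mathcal F_j$-measurable and have size at most $n$.

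**Step 5. The twins agree on many edges.** Call a triple $(e,a,a')$ *compatible* if it satisfies (5) for these lists and for the $\chi$ of Lemma 3. Say that $Z$ *realizes* the triple if $S$ holds and the blocks of $\xi$ at the two ends of $e$ are clear, with labels $a$ and $a'$. Let $w(e,a,a')$ be the probability of this event given $\mathcal F_j$. All sums in this step are over compatible triples.

On $E$, let $A$ be the set of sound vertices $v$ with $\hat\lambda_v\in\Lambda_v$. Off $E$, let $A$ be empty. Since $\lambda\in\Omega_\chi$, each edge inside $A$ gives a realized compatible triple. Lemma 2(a), Jensen's inequality and (11) imply
$$\frac1{N\Delta}\,\mathbb E\sum w\ge\mathbb E\big[(|A|/N)^2\big]-p\ge c\,\ell^{-4}.$$
By Lemma 2(b), there are always at most $20N\Delta n$ compatible triples. Cauchy–Schwarz and Jensen's inequality then give
$$\frac1{N\Delta}\,\mathbb E\sum w^2\ge\frac{(c\,\ell^{-4})^2}{20n}=c'\ell^{-38}.$$

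The sum $\sum w^2$ is the conditional expected number of compatible triples realized by both $Z$ and $Z'$. On $S\cap S'$, let
$$A^*=\{v:\xi_v,\xi'_v\text{ are clear and }\operatorname{Lab}(\xi_v)=\operatorname{Lab}(\xi'_v)\in\Lambda_v\}.$$
Otherwise let $A^*$ be empty. Each edge carries at most one triple realized by both twins, and in that case both its ends lie in $A^*$. Therefore
$$\mathbb E[\text{fraction of edges inside }A^*]\ge c'\ell^{-38}.\tag{12}$$

**Step 6. The twins agree on few edges.** Let $D$ be the set of pairs $(x,x')\in\mathbb R^{2m}$ such that
$$\#\{v:\operatorname{Lab}(x_v)=\operatorname{Lab}(x'_v)\in\Lambda_v\}\le2pN.$$
This set is determined by the lists. For $(\xi,\xi')$, the conditional expectation of the count is
$$\sum_v\sum_{a\in\Lambda_v}\pi_j^v(a)^2\le pN.$$
Thus $\mathbb P((\xi,\xi')\in D\mid\mathcal F_j)\ge1/2$.

If $\operatorname{dist}((\xi,\xi'),D)\le2\alpha$, choose a point of $D$ within distance $4\alpha$ and apply (7) to each twin. This gives $|A^*|\le4pN$. By (T1), we conclude that $\mathbb P(|A^*|>4pN)\le p^2$. Lemma 2(a) now yields
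$$\mathbb E[\text{fraction of edges inside }A^*]\le(4p)^2+4p^2+p^2=21\,\ell^{-40}.$$
For large $m$, this contradicts (12). $\square$

### A.4 Proof of Theorem 1

Part 1 is Lemma 4. For part 2, multiply $Y$ and all the generators by $\ell^{116}$. By (4), $\alpha\ge\sqrt m\,\ell^{-35}$, so
$$\ell^{116}R\le\alpha\,\ell^{-41}.\tag{13}$$
By Proposition 1, it suffices to show that every model is tame on
$$\mathcal S=\{(i,z):\operatorname{osc}_{1/\ell}g_i(z)\le\alpha\}.$$
This set is Borel, because the oscillation exceeds $\alpha$ exactly when $(z,g_i(z))$ lies in the open set $\bigcup_{z'}\{(z,x):\|z-z'\|<1/\ell,\ \|x-g_i(z')\|>\alpha\}$.

For (T1), condition on $\mathcal F_j$. The preimage of $D$ in $\mathbb R^{2d}$ has conditional measure at least $1/2$. Since $s_j\le\ell^{-4}$, (F1) shows that $(Z,Z')$ is at distance less than $1/\ell$ from this preimage, except with probability $e^{-\ell^2/2}\le p^2$. When this happens and $S\cap S'$ holds, $\operatorname{dist}((\xi,\xi'),D)\le\sqrt2\,\alpha$.

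For (T2), take a $1/2$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. Condition on $\mathcal F_J$. For each net point $w$, the set
$$\{(z,z'):\langle w,g_T(z)-g_T(z')\rangle\le0\}$$
has conditional measure at least $1/2$, by symmetry. By (F1), $(Z,Z')$ is at distance less than $1/\ell$ from each of these sets, except with probability $5^me^{-m^2/(2\ell^2)}\le p^2$. When this happens and $S\cap S'$ holds, $\langle w,\xi-\xi'\rangle\le2\alpha$ for every net point $w$. Hence $\|\xi-\xi'\|\le4\alpha$. $\square$

### A.5 Proof of Theorem 2

Rescale as in A.4. By (13), $\bar L=\mathbb E\|\nabla g_T(Z)\|_{\mathrm{op}}\le\alpha\,\ell^{-41}$. We show that the model is tame on all of $[M]\times\mathbb R^d$. Proposition 1 then gives the theorem.

For (T1), let $F=\min\{\operatorname{dist}((\xi,\xi'),D),2\alpha\}$, viewed as a function of $(Z,Z')$. Almost everywhere,
$$\|\nabla F\|\le\|\nabla g_T(Z)\|_{\mathrm{op}}+\|\nabla g_T(Z')\|_{\mathrm{op}}.$$
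Given $\mathcal F_j$, the function $F$ vanishes with probability at least $1/2$. If $\tilde F$ is a conditionally independent copy, (F3) gives
$$\tfrac12\mathbb EF\le\mathbb E|F-\tilde F|\le\pi\bar L.$$
Thus $\mathbb P(F=2\alpha)\le\pi\bar L/\alpha\le p^2$.

For (T2), use (F3) together with $\|\nabla g_T\|_{\mathrm{HS}}\le\sqrt m\,\|\nabla g_T\|_{\mathrm{op}}$. This gives
$$\mathbb E\|\xi-\xi'\|\le\tfrac\pi2\sqrt{s_Jm}\;\bar L\le\bar L.$$
Markov's inequality finishes the proof. $\square$

### A.6 Proof of Corollary 1

We may assume that $\delta$ is finite. Under an optimal coupling, $\mathbb P(\|g(Z)-Y\|>R)\le\delta/R$. Theorem 1 therefore gives
$$\mathbb P\big(\operatorname{osc}_{1/\log m}g(Z)\le R\big)\le\frac\delta R+\frac1{\log m}.$$
If $\omega(t)<R$, the left side equals $1$. If $\omega_\kappa(t)<R$, it is at least $1-\kappa$. This proves both inequalities, since each is immediate when the corresponding modulus is at least $R$. The last assertion follows by taking $t=\sqrt{2/\pi}$ and using (1). $\square$
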